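# A Gaussian randomization approach to the $L^2$ association test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Reimherr and Nicolae (2014), which describes the reduction in the sum of squared norms in a linear model with functional response. We compute the characteristic function of one real random variable in two ways. Given the data, this variable is normal and its variance is the test statistic. Given an auxiliary Gaussian sequence, its variance is the weighted sum of chi-squares that forms the null limit. The argument needs no Hilbert space central limit theorem, no truncation and no limiting process, and it uses only the original second moment assumptions. The theorem also asserts an expansion under the alternative with an $O_P(1)$ remainder, which is false as printed. We give a counterexample, prove the corrected expansion, and determine exactly when the printed one holds.

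**Key words and phrases.** Functional data analysis, functional linear model, hypothesis testing, Laplace transform, weighted chi-squared distribution.

## 1. Introduction

### 1.1. The association test

To relate genetic variants to lung development in children with asthma, Reimherr and Nicolae (2014), henceforth RN, use the model

$$Y_n(t)=w_n^T\beta_1(t)+z_n^T\beta_2(t)+\varepsilon_n(t),\qquad n=1,\dots,N,\quad t\in[0,1]. \tag{1}$$

The vector $w_n$ contains the intercept and the nuisance covariates, and $z_n\in\mathbb R^K$ contains the covariates under test. The statistic $\Lambda$ is the amount by which the sum of squared $L^2$ norms of the least squares residuals falls when $z_n$ enters the fit.

Let $\lambda_j$ be the eigenvalues of the error covariance operator. Put $x_n=(w_n^T,z_n^T)^T$, partition $\Sigma=\mathrm E[x_nx_n^T]$ accordingly, and define

$$\Sigma_{2:1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad \Delta=\int\beta_2(t)^T\Sigma_{2:1}\beta_2(t)\,dt .$$

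The main result of RN, their Theorem 4, makes two assertions:

$$\Lambda\xrightarrow{\mathcal D}\sum_{j=1}^\infty\lambda_j\chi_j^2(K)\qquad\text{if }\beta_2=0, \tag{2}$$

$$\Lambda=N\Delta+O_P(1)\qquad\text{if }\beta_2\ne0. \tag{3}$$

Here the $\chi_j^2(K)$ are independent chi-squared variables with $K$ degrees of freedom.

We prove (2) under the assumptions of RN. Assertion (3) fails under those assumptions, as Section 3 shows. Its leading term is correct, so the test is still consistent. We prove that the remainder is $o_P(N)$, that it is $O_P(\sqrt N)$ if the covariates have fourth moments, and that it is $O_P(1)$ exactly in an explicit degenerate case.

### 1.2. Gaussian randomization

Our tool is the identity $e^{-|a|^2/2}=\mathrm E\,e^{\mathrm i g^Ta}$ for a standard normal vector $g$, known in physics as the Hubbard–Stratonovich transformation [Hubbard (1959)]. The work closest to ours in method is Hsu, Kakade and Zhang (2012). They use the real form of the identity, conditioning in both orders, to obtain tail bounds for subgaussian quadratic forms from the moment generating function of a weighted sum of chi-squares. Khoshnevisan (2005) uses a similar double conditioning to prove Schoenberg's theorem.

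We combine this device with the usual characteristic function calculation for weighted sums. The condition on the weights, that the leverages vanish, is also classical [Eicker (1963), Huber (1973)]. Our contribution is to observe that these ingredients give (2) directly in infinite dimensions. We are not aware of an earlier proof along these lines.

### 1.3. Alternative methodologies

Shen and Faraway (2004) derive the null distribution of a related $F$ statistic for Gaussian errors, and Zhang (2011) studies its power. Zhang and Chen (2007, Theorem 7) obtain a chi-squared mixture for the $L^2$ statistic from a Gaussian process limit for the estimated coefficients. Park, Han and Simpson (2022) do the same for incompletely observed curves.

RN apply the Hilbert space central limit theorem to $N^{-1/2}\sum x_n\varepsilon_n$. They pass to the limit in a quadratic form by Slutsky's lemma and the continuous mapping theorem, and show that the limiting matrix is a projection. They then reduce to $K$ independent Gaussian processes and use the law of their squared norms.

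Each of these limit proofs establishes weak convergence of random functions in order to study one real statistic. Ferger (2026, Propositions 3 and 4) writes out what this involves in the one-sample problem. One truncates to finitely many coordinates, applies a multivariate central limit theorem, bounds the tail uniformly in $N$ and interchanges the limits. One must also construct the Gaussian limit and find the law of its norm. Our proof replaces this whole chain by one Taylor expansion and bounded convergence.

### 1.4. Overview

Section 2 explains the argument, first for one predictor and then for several. Section 3 gives the counterexample to (3), and Section 4 is a brief discussion. The formal statements are in Appendix A and the complete proofs are in Appendix B.

## 2. Methodology

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. For a vector $f$ of functions, $\|f\|^2=\sum_k\|f_k\|^2$, and matrices act on $f$ pointwise in $t$.

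Let $\{v_j\}$ be an orthonormal basis of eigenfunctions of the error covariance operator, including those with eigenvalue zero. The scores $\xi_{nj}=\langle\varepsilon_n,v_j\rangle$ satisfy

$$\mathrm E\,\xi_{nj}=0,\qquad \mathrm E[\xi_{nj}\xi_{nl}]=\lambda_j1_{\{j=l\}},\qquad \sum_j\lambda_j=\mathrm E\|\varepsilon_1\|^2<\infty. \tag{4}$$

### Single predictor

Suppose that $Y_n=z_n\beta_2+\varepsilon_n$ with scalar $z_n$, and hold the covariates fixed. Under the null hypothesis,

$$\Lambda=\Big\|\sum_nq_n\varepsilon_n\Big\|^2,\qquad q_n=\frac{z_n}{(z_1^2+\dots+z_N^2)^{1/2}}.$$

Take independent standard normal variables $g_j$, independent of the data, and form

$$T=\sum_n\sum_jq_n\xi_{nj}g_j .$$

Given the errors, $T$ is exactly $N(0,\Lambda)$. Given the $g_j$, it is a weighted sum of i.i.d. real variables with small weights, and its variance is exactly $L=\sum_j\lambda_jg_j^2$. The two descriptions lead to

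$$\mathrm E\,e^{-s^2\Lambda/2}=\mathrm E\,e^{\mathrm isT}\longrightarrow\mathrm E\,e^{-s^2L/2}.$$

Thus the Laplace transform of $\Lambda$ converges to that of $L$.

### Multiple predictors

Let $W$, $Z$ and $X=(W\ \ Z)$ have rows $w_n^T$, $z_n^T$ and $x_n^T$, and stack the responses and errors into $Y$ and $\varepsilon$. Let $H_1$ and $H$ be the orthogonal projections onto the column spaces of $W$ and $X$. These spaces are nested, so $P=H-H_1$ is an orthogonal projection of rank at most $K$, and $PW=0$. By Pythagoras' theorem,

$$\Lambda:=\|(I-H_1)Y\|^2-\|(I-H)Y\|^2=\|PY\|^2=\|PZ\beta_2+P\varepsilon\|^2. \tag{5}$$

Under the null hypothesis, the only change from the single predictor case is that $q_n$ and $g_j$ become vectors in $\mathbb R^K$. Under the alternative, we apply the triangle inequality to (5).

## 3. A counterexample

Take $w_n=1$, $\beta_2(t)\equiv1$, and $z_n=\pm1$ with equal probabilities. Let $\varepsilon_n(t)\equiv e_n$, where the $e_n$ are i.i.d. standard normal and independent of the covariates. All assumptions of RN hold, with $\Sigma=I_2$ and $\Delta=1$.

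Put $a_N^2=\sum_n(z_n-\bar z)^2=N-N\bar z^2$. Since $\mathrm E[N\bar z^2]=1$, we have $a_N^2=N+O_P(1)$. On the event $a_N>0$, which has probability $1-2^{1-N}$, equation (5) reads

$$\Lambda=(a_N+G_N)^2,\qquad G_N=a_N^{-1}\sum_n(z_n-\bar z)e_n .$$

Given the covariates, $G_N$ is standard normal. Hence

$$N^{-1/2}(\Lambda-N\Delta)=2G_N+o_P(1)\xrightarrow{\mathcal D}N(0,4).$$

So (3) is false, and even for bounded covariates the remainder $O_P(\sqrt N)$ cannot be improved. The proof in RN absorbs two terms into $O_P(1)$ that are typically of order $\sqrt N$: the cross product of signal and noise, and the fluctuation of the design.

## 4. Discussion

The limit in (2) appears in our proof as a conditional variance, which is the same for every large $N$. This is why no approximation by finitely many components is needed.

The proof also gives (2) conditionally on the covariates. It uses the design only through (7) below, so it applies to any fixed designs for which $P$ has rank $K$ and $\max_nP_{nn}\to0$. We do not revisit the separate results of RN on estimating the coefficients and the eigenvalues.

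## Appendix A: Asymptotic results

**Assumption 1.** Model (1) holds with a fixed number of covariates and with coefficient functions in $L^2[0,1]$. The $x_n$ are i.i.d., with $\mathrm E|x_1|^2<\infty$ and $\Sigma$ invertible. The $\varepsilon_n$ are i.i.d. in $L^2[0,1]$ and independent of $\{x_n\}$, with $\mathrm E\,\varepsilon_1=0$ and $\mathrm E\|\varepsilon_1\|^2<\infty$.

This is Assumption 2 of RN, except that we do not require an intercept. We also allow $w_n$ to be absent, in which case $H_1=0$ and $\Sigma_{2:1}=\Sigma$. This covers the single predictor model of their Section 2.

**Theorem 1.** *Let Assumption 1 hold.*

(a) *If $\beta_2=0$, then $\Lambda\xrightarrow{\mathcal D}\sum_j\lambda_j\chi_j^2(K)$. The convergence also holds conditionally on almost every covariate sequence.*

(b) *If $\beta_2\neq0$, then $\Delta>0$ and $\Lambda=N\Delta+o_P(N)$. If also $\mathrm E|x_1|^4<\infty$, then $\Lambda=N\Delta+O_P(\sqrt N)$.*

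Theorem 1 is the theorem of RN with its remainder corrected. The next result, which is not used in proving Theorem 1, establishes (3) in every case where it is true. Define

$$u_n=z_n-\Sigma_{21}\Sigma_{11}^{-1}w_n,\qquad m_n=u_n^T\beta_2 .$$

Then $\mathrm E[w_nu_n^T]=0$, $\mathrm E[u_nu_n^T]=\Sigma_{2:1}$ and $\mathrm E\|m_n\|^2=\Delta$.

**Theorem 2.** *Under Assumption 1, $\Lambda=N\Delta+O_P(1)$ if and only if*

$$\|m_1\|^2=\Delta\quad\text{and}\quad\langle m_1,\varepsilon_1\rangle=0\qquad\text{almost surely.} \tag{6}$$

Since $\mathrm E\langle m_1,\varepsilon_1\rangle^2=\sum_j\lambda_j\mathrm E\langle m_1,v_j\rangle^2$, assertion (3) fails for every $\beta_2\ne0$ when all the $\lambda_j$ are positive.

## Appendix B: Proofs

Besides the strong law of large numbers for real variables, we use three textbook facts [see, for example, Feller (1971)].

- **(F1)** A series of independent centered real variables with summable variances converges almost surely.
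- **(F2)** A centered random vector in $\mathbb R^K$ with covariance matrix $V$ has characteristic function $1-\frac12a^TVa+o(|a|^2)=\exp\{-\frac12a^TVa+o(|a|^2)\}$ as $a\to0$.
- **(F3)** If $U_N$ and $U$ are finite nonnegative random variables and $\mathrm Ee^{-\theta U_N}\to\mathrm Ee^{-\theta U}$ for all $\theta>0$, then $U_N\xrightarrow{\mathcal D}U$.

### Proof of Theorem 1(a)

By the strong law, $\hat\Sigma=N^{-1}X^TX\to\Sigma$ almost surely. Condition on a covariate sequence for which this holds. The law of the errors is unchanged.

For large $N$ the matrix $X$ has full column rank, so $P=QQ^T$ for an $N\times K$ matrix $Q$ with orthonormal columns. Its rows $q_n^T$, which depend on $N$, satisfy

$$\sum_{n=1}^Nq_nq_n^T=I_K,\qquad\max_{n\le N}|q_n|\to0. \tag{7}$$

For the second claim, note that $|q_n|^2=P_{nn}\le H_{nn}=N^{-1}x_n^T\hat\Sigma^{-1}x_n$. Convergence of $N^{-1}\sum_{n\le N}|x_n|^2$ gives $|x_N|^2/N\to0$, and therefore $\max_{n\le N}|x_n|^2/N\to0$.

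Let $g=(g_1,g_2,\dots)$ be i.i.d. $N(0,I_K)$ vectors, independent of the data, and define

$$L=\sum_j\lambda_j|g_j|^2,\qquad \eta_n=\sum_j\xi_{nj}g_j,\qquad T=\sum_{n=1}^Nq_n^T\eta_n .$$

The variable $L$ has the limit law in (2), and it is almost surely finite by (4). The series for $\eta_n$ converges almost surely, by (F1) applied to each coordinate given the errors.

*Condition on the errors.* Then $T=\sum_jg_j^T\big(\sum_nq_n\xi_{nj}\big)$ is centered normal. By Parseval's identity and (5), its variance is

$$\sum_j\Big|\sum_nq_n\xi_{nj}\Big|^2=\|Q^T\varepsilon\|^2=\|P\varepsilon\|^2=\Lambda .$$

Therefore, for every real $s$,

$$\mathrm E\,e^{\mathrm isT}=\mathrm E\,e^{-s^2\Lambda/2}. \tag{8}$$

*Condition instead on $g$.* By (4), the terms of the series for $\eta_n$ are centered and orthogonal, and their mean squares sum to $L$. For almost every $g$, the series thus converges to $\eta_n$ in mean square as well. The $\eta_n$ are then i.i.d. and centered, with covariance matrix $V=\sum_j\lambda_jg_jg_j^T$. Their characteristic function $\varphi$ does not depend on $N$.

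By (7), $\sum_nq_n^TVq_n=\operatorname{tr}V=L$ and $\sum_n|q_n|^2=K$. Since $\max_n|q_n|\to0$, (F2) gives

$$\mathrm E[e^{\mathrm isT}\mid g]=\prod_{n=1}^N\varphi(sq_n)=\exp\Big\{-\frac{s^2}2\sum_nq_n^TVq_n+o(1)\sum_n|q_n|^2\Big\}\longrightarrow e^{-s^2L/2}. \tag{9}$$

By (8), (9) and bounded convergence, $\mathrm Ee^{-s^2\Lambda/2}\to\mathrm Ee^{-s^2L/2}$ for almost every covariate sequence. Averaging over the covariates gives the same limit unconditionally. Both claims now follow from (F3). ∎

### Proof of Theorem 1(b)

The Schur complement $\Sigma_{2:1}$ is positive definite, so $\Delta>0$. Put $\hat\Delta=N^{-1}\|PZ\beta_2\|^2$. Since $PZ=(I-H_1)Z$, we have

$$\hat\Delta=\int\beta_2(t)^T\hat\Sigma_{2:1}\beta_2(t)\,dt$$

whenever $\hat\Sigma$ is invertible. Thus $\hat\Delta$ is a smooth function of $\hat\Sigma$ near $\Sigma$, and $\hat\Delta\to\Delta$ almost surely.

Next, $\mathrm E\|P\varepsilon\|^2=\mathrm E[\operatorname{tr}P]\,\mathrm E\|\varepsilon_1\|^2\le K\,\mathrm E\|\varepsilon_1\|^2$. By (5) and the triangle inequality,

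$$\big|\Lambda^{1/2}-(N\hat\Delta)^{1/2}\big|\le\|P\varepsilon\|=O_P(1).$$

Hence $\Lambda=N\hat\Delta+O_P(\sqrt N)=N\Delta+o_P(N)$. If $\mathrm E|x_1|^4<\infty$, Chebyshev's inequality gives $\hat\Sigma-\Sigma=O_P(N^{-1/2})$. Then $\hat\Delta-\Delta=O_P(N^{-1/2})$, which proves the last claim. ∎

### Proof of Theorem 2

Write $Y_n=w_n^T\gamma+r_n$, where $\gamma=\beta_1+\Sigma_{11}^{-1}\Sigma_{12}\beta_2$ and $r_n=m_n+\varepsilon_n$. Define the i.i.d. integrable variables

$$D_n=\|r_n\|^2-\|\varepsilon_n\|^2=\|m_n\|^2+2\langle m_n,\varepsilon_n\rangle .$$

Since $\mathrm E[D_1\mid x_1]=\|m_1\|^2$, condition (6) holds if and only if $D_1$ is almost surely constant. The constant is then $\Delta$.

*Sufficiency.* We have $(I-H_1)Y=(I-H_1)r$ and $(I-H)Y=(I-H)\varepsilon$, so

$$\Lambda=\sum_{n=1}^ND_n-\|H_1r\|^2+\|H\varepsilon\|^2 .$$

Under (6) the sum equals $N\Delta$. The last term has bounded mean, as in the preceding proof. The $w_nr_n$ are i.i.d. and centered. They have finite second moments because $\|m_n\|$ is constant and $\varepsilon_n$ is independent of $w_n$. Thus $\mathrm E\|W^Tr\|^2=O(N)$. With probability tending to one, $\|H_1r\|^2=N^{-1}\|\hat\Sigma_{11}^{-1/2}W^Tr\|^2$, so this term is also $O_P(1)$.

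*Necessity.* We first find the effect of adding one observation. Let $R_N$ be the minimum over $b$ of $\sum_{n\le N}\|Y_n-w_n^Tb\|^2$, attained at $\hat\gamma_N$. When $\hat\Sigma_{11}$ is invertible,

$$\hat\gamma_N-\gamma=\hat\Sigma_{11}^{-1}\Big\{\Big(\frac1N\sum_nw_nu_n^T\Big)\beta_2+\frac1N\sum_nw_n\varepsilon_n\Big\}.$$

The first average tends to zero by the strong law, and the second has mean squared norm $O(1/N)$. Hence $\|\hat\gamma_N-\gamma\|=o_P(1)$. By minimality,

$$\|Y_{N+1}-w_{N+1}^T\hat\gamma_{N+1}\|^2\le R_{N+1}-R_N\le\|Y_{N+1}-w_{N+1}^T\hat\gamma_N\|^2 .$$

Both bounds equal $\|r_{N+1}\|^2+o_P(1)$, because $|w_{N+1}|$ and $\|r_{N+1}\|$ are $O_P(1)$. The same argument for the full model, with $x_n$ and $\varepsilon_n$ in place of $w_n$ and $r_n$, gives the increment $\|\varepsilon_{N+1}\|^2+o_P(1)$. Writing $\Lambda_N$ for the statistic at sample size $N$, we obtain

$$\Lambda_{N+1}-\Lambda_N=D_{N+1}+o_P(1).$$

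Set $A_N=\Lambda_N-N\Delta$. For each fixed $M$, it follows that

$$A_{N+M}-A_N\xrightarrow{\mathcal D}\sum_{n=1}^M(D_n-\Delta)\qquad\text{as }N\to\infty. \tag{10}$$

Now suppose that $A_N=O_P(1)$. The differences $A_{N+M}-A_N$ are then bounded in probability uniformly in $N$ and $M$. So there is a $\delta>0$ such that all their characteristic functions have modulus at least $1/2$ on $[0,\delta]$.

Let $\psi$ be the characteristic function of $D_1$. By (10), $|\psi(s)|^M\ge1/2$ for all $M$ and all $s\in[0,\delta]$. On this interval we therefore have

$$\mathrm E\cos\{s(D_1-D_2)\}=|\psi(s)|^2=1,$$

so that $s(D_1-D_2)\in2\pi\mathbb Z$ almost surely. Taking $s=\delta$ and $s=\delta/\sqrt2$ forces $D_1=D_2$ almost surely. As $D_1$ and $D_2$ are independent, $D_1$ is almost surely constant. ∎
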